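\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage[authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{defi}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{Var}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\mse}{\mathsf{MSE}}
\newcommand{\normal}{\mathsf{N}}

\title{Short Proofs for Truncated Doubly Robust Evaluation \\
in Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Mehrabi and Wager showed that truncation makes doubly robust off-policy evaluation
reliable in Markov decision processes where the distribution ratio of the target and
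behavior policies has only a polynomial tail bound. We give a short proof of their
mean-squared error theorem that covers all tail exponents and both of their truncation
schedules. The proof treats the estimator as importance sampling of a single bounded
function, and compares the truncated estimated ratio with the truncated true ratio.
Because truncation is a contraction, the tails of the estimated ratio never need to be
examined. The same comparison gives their long-run average reward theorem and both of
their central limit theorems, the latter under fewer assumptions. We also shorten their
derivation of the tail bound from geometric mixing.
\end{abstract}

\section{Introduction}

Off-policy evaluation asks how well a target policy would perform, given a trajectory
generated by a different policy. In a Markov decision process (MDP), doubly robust
estimators answer this question by combining an estimate $\hat q$ of the target policy's
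$Q$-function with an estimate $\hat\omega$ of the ratio $\omega$ between the state
distributions of the two policies \citep{kallus2022,liao2022}. The classical theory
requires $\omega$ to be bounded. \citet{mw}, henceforth MW, assume only that
$\prob(\omega^{1+\delta}\ge x)\le C/x$, and replace $\hat\omega$ with
$\hat\omega\wedge\tau$ for a growing threshold $\tau$. Their main theorem says that, up
to a product of input errors, the resulting truncated doubly robust (TDR) estimator has
mean-squared error of order $T^{-2\delta/(1+\delta)}$, $T^{-1}\log T$ or $T^{-1}$ on a
trajectory of length $T$, according as $\delta<1$, $\delta=1$ or $\delta>1$.

The proofs in MW first remove the truncation and then remove the estimation error, i.e.,
they follow the path $\hat\omega\wedge\tau\to\hat\omega\to\omega$. This makes it necessary
to analyze the untruncated estimator and to control the tails of $\hat\omega$. A tail
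bound for $\hat\omega$ is derived when $\delta\le1$, is replaced by a separate argument
when $\delta>1$, and is imposed as an extra assumption in the central limit theorems.

In this paper we take the two steps in the other order,
$\hat\omega\wedge\tau\to\omega\wedge\tau\to\omega$. Since $x\mapsto x\wedge\tau$ is
$1$-Lipschitz and $\omega\wedge\tau=\omega-(\omega-\tau)_+$, we have
\begin{equation}\label{eq:split}
\hat\omega\wedge\tau=\omega-(\omega-\tau)_++\varepsilon,
\qquad |\varepsilon|\le|\hat\omega-\omega|.
\end{equation}
The first correction does not involve the estimate, and the bound on the second does not
involve the threshold. This has the following consequences.
\begin{itemize}
\item The main theorem (MW, Theorem 3.1) follows from one finite-sample inequality,
\eqref{eq:master} below, which makes no tail assumption. The three rates are the three
behaviors of $\int_0^\tau(1+u)^{-\delta}du$. We use no tail bound for $\hat\omega$ and no
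result on the untruncated estimator, and a telescoping sum replaces the Bellman equation
for $\omega$.
\item The central limit theorem (MW, Theorem 3.4) reduces to the one for a fixed
stationary sequence of martingale differences. No Borel--Cantelli argument, H\"older
interpolation, Lindeberg condition or quadratic variation computation is needed. Two of
the original hypotheses drop out, and square-integrability of $\omega$ suffices.
\item The long-run results (MW, Theorems 3.9 and 3.10) need only a few more lines, because
the lemma that controls the numerator of the self-normalized estimator also controls its
denominator.
\end{itemize}
In all, three short lemmas take the place of the eleven lemmas and one proposition behind
these four theorems. We also include a one-paragraph proof that mixing implies the tail
bound (MW, Theorem 4.1). No result of MW is used in our proofs.

\subsection{Related work}

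The estimator and the theorems are due to MW, and theirs is the only previous proof that
we know of. We keep their bias--variance accounting, together with the routine steps of
summing $\rho$-mixing coefficients and integrating a tail bound. Section~\ref{sec:mixing}
is a condensed form of their argument; the underlying idea of following the target policy
for $k$ steps also drives the partial-history weighting of \citet{hu2023}. The product
form of the doubly robust bias and the use of martingale limit theory go back, in this
setting, to \citet{kallus2022}, \citet{tang2020} and \citet{liao2022}, who build on the
stationary ratio approach of \citet{liu2018}.

The other ingredients are also familiar, and our contribution lies in how they are
arranged. Truncated importance sampling with known weights was analyzed by
\citet{ionides2008}. Estimated weights are compared with the truncated true weights by
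\citet{wang2026} in conformal prediction, where the remaining error is likewise measured
by $\E(\omega-\tau)_+$, and by \citet{liu2026} for networked systems. The telescoping sum
is the one behind reward shaping \citep{ng1999}, the performance difference lemma
\citep{kakade2002} and the change of variables of \citet{nachum2019}. We handle
self-normalization with a standard identity from importance sampling; see
\citet{agapiou2017}. For thresholded doubly robust inference in the static setting, see
\citet{dorn2025}.

\section{Doubly robust evaluation as importance sampling}

We observe states $S_t$ in a measurable space, actions $A_t$ in a finite set, and real
rewards $R_t$. Write $X_t=(S_t,A_t,R_t)$ and $Z_t=(S_t,A_t,R_t,S_{t+1})$, and let
$Z=(S,A,R,S')$ be distributed as $Z_0$. Functions of $S$ or of $(S,A)$ are viewed as
functions of $Z$, and $\|\cdot\|$ is the $L^2$ norm under the behavior policy $\pi_b$. The
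target policy is $\pi_e$. The MDP and the policies are fixed, and $\lesssim$ hides
constants that do not depend on $T\ge2$.

\begin{assumption}[stationary MDP data]\label{as:mdp}
Conditionally on everything generated earlier, $A_t\sim\pi_b(\cdot\mid S_t)$,
$R_t\sim p_r(\cdot\mid S_t,A_t)$ and $S_{t+1}\sim p_s(\cdot\mid S_t,A_t)$. The reward
distributions are supported on $[-L,L]$, and $S_0$ is drawn from a distribution $p_b$ that
is stationary under $\pi_b$.
\end{assumption}

\begin{assumption}[policy overlap]\label{as:policy}
We have $\pi_e(a\mid s)\le C_\eta\,\pi_b(a\mid s)$ for all $s$ and $a$.
\end{assumption}

\begin{assumption}[$\rho$-mixing]\label{as:rho}
The coefficients
$\rho_k=\sup_{t\ge1}\sup_{f,g\in L^2}|\mathrm{corr}(f(X_t),g(X_{t+k}))|$ satisfy
$\sum_{k\ge1}\rho_k\le C_\rho<\infty$.
\end{assumption}

We treat the discounted problem ($0<\gamma<1$) and the long-run problem ($\gamma=1$)
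together. As in Section 3.2 of MW, the second needs a further condition. Let $P_e$ and
$P_b$ be the state transition kernels of the two policies, and let
$d_{\mathsf{TV}}(\mu,\nu)=\sup_F|\mu(F)-\nu(F)|$.

\begin{assumption}[geometric mixing; imposed only when $\gamma=1$]\label{as:geo}
There is a $t_0>0$ such that
$d_{\mathsf{TV}}(\mu P_e,\nu P_e)\le e^{-1/t_0}d_{\mathsf{TV}}(\mu,\nu)$ for all state
distributions $\mu$ and $\nu$.
\end{assumption}

For $\gamma<1$, fix an initial distribution $p_0$ and let
$p_e=(1-\gamma)\sum_{t\ge0}\gamma^tp_0P_e^t$. For $\gamma=1$, let $p_e$ be the stationary
distribution of $P_e$, which exists by the contraction mapping theorem. In both cases the
estimand is
\[
\theta=\E_{\pi_e}[R_0\mid S_0\sim p_e].
\]
This is the normalized discounted reward from $p_0$ when $\gamma<1$, and the long-run
average reward when $\gamma=1$. Except in Section~\ref{sec:mixing}, where it is proved, we
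assume that the ratio $\omega=dp_e/dp_b$ exists. Put $\bar\theta=0$ if $\gamma<1$ and
$\bar\theta=\theta$ if $\gamma=1$, and define
\begin{equation}\label{eq:q}
q(s,a)=\sum_{t\ge0}\gamma^t\,\E_{\pi_e}[R_t-\bar\theta\mid S_0=s,A_0=a],
\qquad v(s)=\sum_a\pi_e(a\mid s)\,q(s,a).
\end{equation}

The estimates $\hat q$ and $\hat\omega$ come from a separate training sample. As in MW, we
treat them as nonrandom functions that may change with $T$. We obtain $\hat v$ from
$\hat q$ as in \eqref{eq:q}.

\begin{assumption}[input estimates]\label{as:input}
We have $\|\hat q-q\|\le\kappa_T$ and $\|\hat\omega-\omega\|\le\xi_T$, with
$|\hat q|\le L$ and $\xi_T\le L$ for all $T$.
\end{assumption}

The constant $L$ can be arbitrarily large. Boundedness of $R$, $\hat q$ and $\xi_T$ does
not appear in the theorem statements of MW, but their proofs use it, through the constants
$C_1$ and $C'$ of their Appendices C and D. Appendix~\ref{app:examples} below shows that
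the main theorem is false if any of the three bounds is simply omitted. MW also require
$\hat q$ to be accurate under $p_0$, which we will not need.

\subsection{Review: Bellman residuals and mixing}

Let $\eta=\pi_e(A\mid S)/\pi_b(A\mid S)$, so that $0\le\eta\le C_\eta$ and
$\E[\eta\mid S]=1$. The estimated and true weighted Bellman residuals are
\[
\hat D=\eta\,\{R-\bar\theta+\gamma\hat v(S')-\hat q(S,A)\},\qquad
D=\eta\,\{R-\bar\theta+\gamma v(S')-q(S,A)\}.
\]
Note that $|\hat D|\le B:=4C_\eta L$. We need two standard facts, both proved in
Appendix~\ref{app:background}.

\begin{lemma}\label{lem:res}
Under Assumptions \ref{as:mdp}--\ref{as:input}, the function $D$ is bounded,
$\E[D\mid S]=0$, and
\begin{equation}\label{eq:small}
\|\E[\hat D\mid S]\|\le\|\hat D-D\|\le c\,\kappa_T,\qquad c:=C_\eta(1+C_\eta).
\end{equation}
Furthermore,
\begin{equation}\label{eq:tele}
\E[\omega\hat D]=
\begin{cases}
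\theta-(1-\gamma)\int\hat v\,dp_0,&\gamma<1,\\
0,&\gamma=1.
\end{cases}
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:mix}
Under Assumptions \ref{as:mdp} and \ref{as:rho}, the sequence $(Z_t)$ is stationary and
ergodic. For any square-integrable $f_0,\dots,f_{T-1}$,
\[
\var\Big(\sum_{t=0}^{T-1}f_t(Z_t)\Big)\le\Gamma\sum_{t=0}^{T-1}\|f_t\|^2,
\qquad\Gamma:=3+2C_\rho.
\]
\end{lemma}

By \eqref{eq:tele}, estimating the discounted reward amounts to estimating
$\E[\omega\hat D]$. This is an importance sampling problem whose integrand is bounded and,
by \eqref{eq:small}, nearly orthogonal to every function of the state.

\section{Analysis of the truncated estimator}

\begin{defi}[weak distributional overlap; MW]
For $\delta>0$, $\delta$-weak distributional overlap means that
$\prob(\omega(S)^{1+\delta}\ge x)\le C/x$ for some constant $C$ and all $x>0$.
\end{defi}

Given nonrandom thresholds $\tau_0,\dots,\tau_{T-1}\ge0$, which may depend on $T$, define
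\[
w_t=\hat\omega\wedge\tau_t,\qquad I(f)=\frac1T\sum_{t=0}^{T-1}w_t(S_t)f(Z_t).
\]
In this notation, the discounted and long-run TDR estimators of MW are
\[
\hat\theta_\gamma=(1-\gamma)\int\hat v\,dp_0+I(\hat D),\qquad
\hat\theta_1=\frac{I\big(\eta\,\{R+\hat v(S')-\hat q(S,A)\}\big)}{I(\eta)},
\]
where we set $\hat\theta_1=0$ if $I(\eta)=0$.

\subsection{Guarantees for discounted rewards}

The first result is the main theorem. It includes both schedules $\tau_t=t^\alpha$ and
$\tau_t=T^\alpha$ of MW and, for $\delta>1$, their whole range $\alpha\ge1/2$.

\begin{thm}[MW, Theorem 3.1]\label{thm:mse}
Let $\gamma<1$, and suppose that Assumptions \ref{as:mdp}--\ref{as:rho} and \ref{as:input}
hold along with $\delta$-weak distributional overlap. If $t^\alpha\le\tau_t\le T^\alpha$
for all $t<T$, then $\mse(\hat\theta_\gamma)\lesssim\kappa_T^2\xi_T^2\vee r_T$, where
\begin{equation}\label{eq:rate}
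r_T=
\begin{cases}
T^{-2\delta/(1+\delta)},&\text{if $0<\delta<1$ and $\alpha=1/(1+\delta)$},\\
T^{-1}\log T,&\text{if $\delta=1$ and $\alpha=1/2$},\\
T^{-1},&\text{if $\delta>1$ and $\alpha\ge1/(2\delta)$}.
\end{cases}
\end{equation}
\end{thm}

The theorem rests on the following lemma, which holds for any $\omega$ and any thresholds.
Let
\[
b_T=\frac1T\sum_{t=0}^{T-1}\E(\omega-\tau_t)_+,\qquad
h_T=\sqrt{\frac\Gamma T}\,\Big(\xi_T+\max_{t<T}\|\omega\wedge\tau_t\|\Big).
\]

\begin{lemma}\label{lem:key}
Under Assumptions \ref{as:mdp}, \ref{as:rho} and \ref{as:input}, every bounded function
$f$ of $Z$ satisfies
\[
\big|\E I(f)-\E[\omega f]\big|\le\xi_T\,\|\E[f\mid S]\|+\|f\|_\infty\,b_T,
\qquad \sd(I(f))\le\|f\|_\infty\,h_T.
\]
\end{lemma}

\begin{proof}
Let $\varepsilon_t=w_t-\omega\wedge\tau_t$. This is a function of $S$ alone, and
\eqref{eq:split} gives $\|\varepsilon_t\|\le\xi_T$ and
\[
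\E[w_tf]-\E[\omega f]=\E\big[\varepsilon_t\,\E[f\mid S]\big]-\E[(\omega-\tau_t)_+f].
\]
Applying Cauchy--Schwarz to the first term and averaging over $t$ proves the first claim.
The second follows from Lemma~\ref{lem:mix}, because
$\|w_tf\|\le\|f\|_\infty(\xi_T+\|\omega\wedge\tau_t\|)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
Let $N_T=I(\hat D)-\E[\omega\hat D]$. By \eqref{eq:tele}, $\hat\theta_\gamma-\theta=N_T$.
Lemma~\ref{lem:key} with $f=\hat D$ and \eqref{eq:small} give
\begin{equation}\label{eq:master}
\|N_T\|\le|\E N_T|+\sd(N_T)\le c\,\kappa_T\xi_T+B\,b_T+B\,h_T.
\end{equation}
It remains to check that $b_T^2+h_T^2\lesssim r_T$. Weak overlap implies
$\prob(\omega>u)\le K(1+u)^{-1-\delta}$ for all $u\ge0$, with $K=2^{1+\delta}(C\vee1)$.
Hence, for $\tau\ge0$,
\begin{align*}
\E(\omega-\tau)_+&=\int_\tau^\infty\prob(\omega>u)\,du\le\frac K\delta(1+\tau)^{-\delta},\\
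\|\omega\wedge\tau\|^2&=\int_0^\tau2u\,\prob(\omega>u)\,du
\le2K\int_0^\tau(1+u)^{-\delta}du.
\end{align*}
The first bound and $\tau_t\ge t^\alpha$ show that
\begin{equation}\label{eq:b}
b_T\lesssim\frac1T\Big(1+\sum_{t=1}^{T-1}t^{-\beta}\Big)\lesssim T^{-\beta}
\qquad\text{whenever $0<\beta<1$ and $\beta\le\alpha\delta$}.
\end{equation}
The choice $\beta=\min\{\delta/(1+\delta),1/2\}$ is allowed in every case of
\eqref{eq:rate}, and yields $b_T^2\lesssim r_T$. The second bound and $\tau_t\le T^\alpha$
show that $Th_T^2\lesssim1+\int_0^{T^\alpha}(1+u)^{-\delta}du$. In the three cases this is
of order $T^{(1-\delta)/(1+\delta)}$, $\log T$ and $1$, that is, of order $Tr_T$.
\end{proof}

We turn to asymptotic normality. The only outside result we need is the theorem of
\citet{billingsley1961} and \citet{ibragimov1963}: if $(Y_t)_{t\ge0}$ is stationary and
ergodic, $\E Y_0^2<\infty$, and $\E[Y_t\mid Y_0,\dots,Y_{t-1}]=0$ for all $t$, then
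$T^{-1/2}\sum_{t<T}Y_t\Rightarrow\normal(0,\E Y_0^2)$. It takes the place of the more
general theorem for martingale arrays cited by MW.

\begin{thm}[extends MW, Theorem 3.4]\label{thm:clt}
Let $\gamma<1$, and suppose that Assumptions \ref{as:mdp}--\ref{as:rho} and \ref{as:input}
hold with $\kappa_T\vee\xi_T\to0$ and $\sqrt T\,\kappa_T\xi_T\to0$. Suppose that
$\tau_t\ge t^\alpha$, where either
\begin{itemize}
\item[(i)] $\delta$-weak distributional overlap holds with $\delta>1$, and
$\alpha>1/(2\delta)$; or
\item[(ii)] $\|\omega\|<\infty$ and $\alpha=1/2$.
\end{itemize}
Then $\sqrt T(\hat\theta_\gamma-\theta)\Rightarrow\normal(0,\E[\omega^2D^2])$.
\end{thm}

\begin{proof}
In both cases $\|\omega\|<\infty$ and $\sqrt T\,b_T\to0$. For the latter, use \eqref{eq:b}
with some $\beta>1/2$ in case (i), and
$\E(\omega-u)_+\le u^{-1}\E[\omega^2\mathbf 1\{\omega>u\}]=o(1/u)$ with $u=\sqrt t$ in
case (ii). Lemma~\ref{lem:key} and \eqref{eq:small} then give $\sqrt T\,\E N_T\to0$.

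Let $Y_t=\omega(S_t)D(Z_t)$. By Lemmas \ref{lem:res} and \ref{lem:mix}, this sequence is
stationary, ergodic and square-integrable, and the Markov property gives
$\E[Y_t\mid X_0,\dots,X_{t-1},S_t]=0$. Since the conditioning variables determine
$Y_0,\dots,Y_{t-1}$, the Billingsley--Ibragimov theorem applies. It thus suffices to show
that
\[
\Delta_T=\sqrt T\,N_T-\frac1{\sqrt T}\sum_{t=0}^{T-1}Y_t
\]
tends to zero in $L^2$. Its mean is $\sqrt T\,\E N_T\to0$. By Lemma~\ref{lem:mix}, its
variance is at most $\Gamma T^{-1}\sum_{t<T}\|w_t\hat D-\omega D\|^2$, and by
\eqref{eq:split},
\[
\|w_t\hat D-\omega D\|\le B\,\xi_T+B\,\|(\omega-t^\alpha)_+\|+\|\omega(\hat D-D)\|.
\]
The second term does not depend on $T$, and tends to zero as $t\to\infty$ by dominated
convergence. The third does not depend on $t$, and tends to zero as $T\to\infty$, again by
dominated convergence: $\hat D-D$ is uniformly bounded and, by \eqref{eq:small}, tends to
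zero in probability. Averaging the squares over $t$ gives $\var(\Delta_T)\to0$.
\end{proof}

The thresholds in MW's theorem are powers of $t$ with exponent strictly between
$1/(1+\delta)$ and $(1+\delta)/4$. Since $1/(1+\delta)>1/(2\delta)$ for $\delta>1$, they
fall under case (i). The tail bound on $\hat\omega$ and the higher-moment bound on
$\hat q-q$ that are assumed there have not been used.

\subsection{Guarantees for long-run rewards}

The preceding proofs used $\gamma<1$ only to identify $N_T$ with the estimation error, so
their conclusions about $N_T$, $b_T$ and $h_T$ also hold for $\gamma=1$. In that case
\eqref{eq:tele} gives $N_T=I(\hat D)$. Writing $W=I(\eta)$, we therefore have
\begin{equation}\label{eq:ratio}
(\hat\theta_1-\theta)\,W=N_T\qquad\text{whenever }W\ne0.
\end{equation}

The next theorem asks that $\hat\omega$ be nonnegative with mean bounded away from zero.
Both conditions are implicit in Appendix I of MW, which treats the estimator as a weighted
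average and $1/\E\hat\omega$ as a constant, and neither can be omitted
(Appendix~\ref{app:examples}). The second is automatic if $\limsup_T\xi_T<1$.

\begin{thm}[MW, Theorem 3.9]\label{thm:mse1}
Let $\gamma=1$, and suppose that Assumptions \ref{as:mdp}--\ref{as:input} hold along with
$\delta$-weak distributional overlap. Suppose that $\hat\omega\ge0$ and
$\liminf_T\E\hat\omega>0$. With $\tau_t$ and $r_T$ as in Theorem~\ref{thm:mse}, we have
$\mse(\hat\theta_1)\lesssim\kappa_T^2\xi_T^2\vee r_T$.
\end{thm}

\begin{proof}
The weights are nonnegative, so $|\hat\theta_1-\theta|\le4L$, and \eqref{eq:ratio} also
holds when $W=0$. Rewrite it as
$(\hat\theta_1-\theta)\,\E W=N_T-(\hat\theta_1-\theta)(W-\E W)$. By \eqref{eq:master} and
Lemma~\ref{lem:key} with $f=\eta$,
\[
\|\hat\theta_1-\theta\|\,\E W\le\|N_T\|+4L\,C_\eta h_T\lesssim\kappa_T\xi_T+\sqrt{r_T}.
\]
To bound $\E W=T^{-1}\sum_{t<T}\E w_t$ from below, take $m>0$ such that
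$\E\hat\omega\ge2m$ for large $T$. For any $u>0$,
\[
\E(\hat\omega-2u)_+\le\E(\omega-u)_++\E(\hat\omega-\omega-u)_+\le\E(\omega-u)_++L^2/u.
\]
Fix $u$ so that the right-hand side is at most $m$. Then, for large $T$, we have
$\E w_t\ge m$ whenever $t^\alpha\ge2u$. Hence $\liminf_T\E W\ge m$.
\end{proof}

\begin{thm}[extends MW, Theorem 3.10]\label{thm:clt1}
Let $\gamma=1$, and suppose that Assumption~\ref{as:geo} holds along with the remaining
conditions of Theorem~\ref{thm:clt}. Then
$\sqrt T(\hat\theta_1-\theta)\Rightarrow\normal(0,\E[\omega^2D^2])$.
\end{thm}

\begin{proof}
Lemma~\ref{lem:key} with $f=\eta$ gives $\|W-1\|\le\xi_T+C_\eta(b_T+h_T)\to0$. The proof
of Theorem~\ref{thm:clt} gives $\sqrt T\,N_T\Rightarrow\normal(0,\E[\omega^2D^2])$. Now
apply \eqref{eq:ratio} and Slutsky's lemma.
\end{proof}

To recover MW's statement, take $\kappa_T$ to be the smaller of their $L^2$ bound $K_T$
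and their higher-moment bound $M_T$ on $\hat q-q$. The variance above is the one that
appears in their proof; their statement prints $V_e(S)$ in place of $V_e(S')$.

\section{From mixing to distributional overlap}\label{sec:mixing}

For long-run rewards, the tail bound follows from the other assumptions. Write
$C_\eta=e^\zeta$. We take $\zeta>0$, since $C_\eta=1$ forces $\pi_e=\pi_b$.

\begin{thm}[MW, Theorem 4.1]\label{thm:overlap}
Let $\gamma=1$, and suppose that Assumptions \ref{as:mdp}, \ref{as:policy} and
\ref{as:geo} hold. Then $\omega$ exists, and $\delta$-weak distributional overlap holds
with $\delta=1/(\zeta t_0)$ and $C=2^{1+\delta}e^{1/t_0}$.
\end{thm}

Substituting this $\delta$ in Theorems \ref{thm:mse1} and \ref{thm:clt1} gives the
following.

\begin{coro}[MW, Corollary 4.2]
Theorem~\ref{thm:mse1} holds with $\delta=1/(\zeta t_0)$ without assuming weak
distributional overlap. The rate $r_T$ is $T^{-2/(1+\zeta t_0)}$, $T^{-1}\log T$ or
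$T^{-1}$ according as $\zeta t_0>1$, $\zeta t_0=1$ or $\zeta t_0<1$. In the last case,
Theorem~\ref{thm:clt1} likewise holds for every $\alpha>\zeta t_0/2$.
\end{coro}

MW obtain minimax optimality by comparing these rates with the lower bound
$T^{-2/(1+\zeta t_0)}\vee T^{-1}$, which they quote from \citet{hu2023}. That comparison
is unchanged, and we do not reprove the lower bound.

\subsection{Proof of Theorem \ref{thm:overlap}}

Policy overlap gives $P_e\le e^\zeta P_b$, and so
$p_bP_e^k\le e^{\zeta k}p_bP_b^k=e^{\zeta k}p_b$. Geometric mixing gives
$d_{\mathsf{TV}}(p_bP_e^k,p_e)\le e^{-k/t_0}$. Thus, for every measurable set $F$ and
integer $k\ge0$,
\[
p_e(F)\le e^{\zeta k}p_b(F)+e^{-k/t_0}.
\]
If $p_b(F)=0$, letting $k\to\infty$ gives $p_e(F)=0$, so $\omega$ exists. Given $u\ge2$,
take $F=\{\omega\ge u\}$ and choose $k$ with $e^{\zeta k}\le u/2<e^{\zeta(k+1)}$. Since
$p_e(F)\ge u\,p_b(F)$, we get
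\[
\frac u2\,p_b(F)\le e^{-k/t_0}=e^{1/t_0}e^{-\delta\zeta(k+1)}\le e^{1/t_0}(2/u)^\delta.
\]
Hence $\prob(\omega\ge u)\le e^{1/t_0}(2/u)^{1+\delta}$. The same bound is trivial for
$0<u<2$. \qed

\appendix

\section{Background results}\label{app:background}

\subsection{Proof of Lemma \ref{lem:res}}

For $t\ge1$, the $t$-th term in \eqref{eq:q} is bounded in absolute value by $L\gamma^t$
if $\gamma<1$. If $\gamma=1$, it is bounded by $2Le^{-(t-1)/t_0}$, by
Assumption~\ref{as:geo}. So the series converges uniformly, and $q$ and $D$ are bounded.
Splitting off its first term gives $q(S,A)=\E[R-\bar\theta+\gamma v(S')\mid S,A]$, whence
$\E[D\mid S]=0$. The first inequality in \eqref{eq:small} now follows from Jensen's
inequality. The second holds because $S'$ has the same law as $S$, and
$\hat v-v=\E[\eta(\hat q-q)\mid S]$ has norm at most $C_\eta\kappa_T$.

Weighting by $\omega\eta$ turns $Z$ into a transition with $S\sim p_e$ and
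$A\sim\pi_e(\cdot\mid S)$, under which $\hat q(S,A)$ averages to $\hat v(S)$. Therefore
\[
\E[\omega\hat D]=\theta-\bar\theta+\int(\gamma P_e\hat v-\hat v)\,dp_e.
\]
If $\gamma=1$, the integral vanishes by stationarity. If $\gamma<1$, it telescopes:
\[
(1-\gamma)\sum_{t\ge0}\int\big(\gamma^{t+1}P_e^{t+1}\hat v-\gamma^tP_e^t\hat v\big)\,dp_0
=-(1-\gamma)\int\hat v\,dp_0.
\]
This proves \eqref{eq:tele}. \qed

\subsection{Proof of Lemma \ref{lem:mix}}

By Assumption~\ref{as:mdp}, $(X_t)$ is a stationary Markov chain. Let $1\le i<j$, and let
$U$ and $V$ be square-integrable functions of $(X_t)_{t\le i}$ and $(X_t)_{t\ge j}$
respectively. The Markov property gives
\[
|\cov(U,V)|=\big|\cov\big(\E[U\mid X_i],\E[V\mid X_j]\big)\big|\le\rho_{j-i}\|U\|\|V\|.
\]
As $\rho_k\to0$, the chain is mixing and hence ergodic. The same holds for $(Z_t)$,
because $Z_t$ is a function of $(X_t,X_{t+1})$. Moreover, setting $\rho_{-1}=\rho_0=1$, we
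have for all $k\ge0$
\[
\big|\cov\big(f_t(Z_t),f_{t+k}(Z_{t+k})\big)\big|
\le\tfrac12\rho_{k-1}\big(\|f_t\|^2+\|f_{t+k}\|^2\big).
\]
This is Cauchy--Schwarz for $k\le1$, and follows from the previous display with $i=t+1$
and $j=t+k$ for $k\ge2$. Summing over all ordered pairs of times, each $\|f_t\|^2$
receives total weight at most $1+2\sum_{k\ge0}\rho_k\le3+2C_\rho$. \qed

\section{Why the implicit conditions are needed}\label{app:examples}

We check that none of the conditions that we have made explicit can be deleted. Take a
single action, independent states uniform on $[-1,1]$, independent fair $\pm1$ rewards,
$p_0=p_b$ and $\tau_t=\sqrt T$. Then $\omega=1$, $q=0$ and $\theta=0$, and all mixing and
overlap conditions hold, for every $\delta$. Each example below has $\kappa_T\xi_T=0$, so
the asserted mean-squared error would be $O(1/T)$.
\begin{itemize}
\item \emph{Unbounded rewards.} Take $\hat q=0$ and $\hat\omega=1$, and change the reward
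law to one with mean zero and infinite variance. Then $\mse(\hat\theta_\gamma)=\infty$.
\item \emph{Unbounded $\hat q$.} Take $\hat q(s)=\sqrt T\,s$ and $\hat\omega=1$. Then
$\hat\theta_\gamma=T^{-1}\sum_tR_t+T^{-1/2}\sum_t(\gamma S_{t+1}-S_t)$, so
$\mse(\hat\theta_\gamma)\to(1-\gamma)^2/3$.
\item \emph{Unbounded $\xi_T$.} Take $\hat q=0$ and $\hat\omega=\sqrt T$. Then
$\mse(\hat\theta_\gamma)=1$.
\item \emph{Vanishing $\E\hat\omega$, for $\gamma=1$.} Take $\hat q=0$ and
$\hat\omega(s)=\mathbf 1\{|s|\le1/T\}$. Exactly one weight is nonzero with probability
$(1-1/T)^{T-1}\ge1/e$, so $\mse(\hat\theta_1)\ge1/e$.
\item \emph{Negative weights, for $\gamma=1$.} Take $\hat q=0$, $\hat\omega(s)=1+2s$ and
$T\ge9$. The weights $u_t=w_t(S_t)$ are independent and uniform on $[-1,3]$, and
$\mse(\hat\theta_1)=\E[\sum_tu_t^2/(\sum_tu_t)^2]$. This is infinite because of the
singularity along $\sum_tu_t=0$.
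\end{itemize}

\end{document}
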